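# Hidden Noise in Activator-Inhibitor Models: Equivalent Laws with Different Diffusivities, and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic FitzHugh–Nagumo system with a noise-free inhibitor, the diffusivity $\theta$ of the activator can be recovered from the activator alone in finite time. We determine how far this extends when the hidden species may have noise of its own. We work on a periodic box of dimension $d\le3$, with local cubic kinetics and activator noise $\sigma(-\Delta)^{-\gamma}dW$, where $\gamma>1+d/4$.

For each such system and each $D>\theta$ we construct a two-species reaction-diffusion system with polynomial kinetics and independent trace class noises. Its observed species has diffusivity $D$, yet the law of the whole observed trajectory is equivalent to the original one. The hidden noise is two derivatives rougher than the observed noise. The hidden initial state is Gaussian, and can be any admissible state if the recording starts at a positive time.

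Within a class containing both systems, no diffusivity below $\theta$ is compatible with the data, and two derivatives is the exact threshold. If the hidden noise is at most $2\beta$ derivatives rougher, $0\le\beta<1$, the minimax rate from $N$ Fourier modes in $d\le2$ is $N^{-1/2-1/d}+N^{-4(1-\beta)/d}$.

## 1. Introduction

This paper asks how much a recording of one chemical species reveals about its diffusivity when a second, unrecorded species also fluctuates. The situation is typical of fluorescence microscopy, which follows only a few components of a signaling network. A minimal description is

$$
\partial_tU=D_U\Delta U+f(U)-V+\xi_1,\qquad
\partial_tV=D_V\Delta V+g(U)V+bU+\xi_2,
$$

where $U$ is observed, $V$ is hidden, and $\xi_1,\xi_2$ are independent Gaussian noises, white in time.

Pasemann, Flemming, Alonso, Beta and Stannat [PFABS] study the FitzHugh–Nagumo case, in which $f$ is a bistable cubic, $g$ is a negative constant and $\xi_2=0$. They prove in $d\le2$ that $D_U$ is identified from $U$ in finite time, even with unknown reaction parameters, because the reaction is of lower order than the Laplacian. They apply this to actin waves in *Dictyostelium discoideum* and leave the robustness to modelling assumptions as a problem for further research.

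One might expect a local coupling to a hidden species always to be of lower order. To see what can go wrong, set $f=g=b=0$ and let $\xi_2$ be an independent copy of $\rho\Delta\xi_1$. A Fourier mode of $U$ with eigenvalue $\lambda$ then has a spectral density proportional to

$$
\frac{\omega^2+(D_V^2+\rho^2)\lambda^2}{(\omega^2+D_U^2\lambda^2)(\omega^2+D_V^2\lambda^2)} .
$$

If $D_U^2=D_V^2+\rho^2$, a factor cancels, and $U$ appears to diffuse with the diffusivity of the hidden species. Such cancellations are classical in stochastic realization theory [LP].

It is less clear that the cancellation can survive a nonlinearity. For $d\ge2$, even a constant coefficient of order zero is identifiable in finite time [HR]. An equivalent model must therefore reproduce the random coefficient $f'(U(t,x))$ as well. We show that polynomial kinetics can do this. For $d\le3$ and $\xi_1=\sigma(-\Delta)^{-\gamma}\dot W$ with $\gamma>1+d/4$, we prove the following.

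- Every FitzHugh–Nagumo system with $\xi_2=0$ and diffusivity $\theta$ has a *twin* with any prescribed diffusivity $D>\theta$ and an equivalent law of $U$ (Theorem 3). The twin has a noisy hidden species with a Gaussian initial state. In $d=1$ the kinetics need not be changed.
- If $\xi_2$ is at most two derivatives rougher than $\xi_1$, the linear spectral estimator remains an asymptotic lower bound for $D_U$. The diffusivities compatible with the original model form exactly the half-line $[\theta,\infty)$ (Theorem 7, Corollary 9).
- If $\xi_2$ is at most $2\beta$ derivatives rougher, $\beta<1$, this estimator is consistent. Its rate is minimax optimal if $d\le2$ or $\beta\ge1/2$ (Theorems 7 and 8).

Spectral estimation for linear equations is developed in [HR] and extended to nonlinear equations in [CG, PS, PFABS]. Coupled systems are treated in [PS, Section 5] and, for local measurements, in [ABJR]. The closest lower bound known to us is [ACP, Theorem 6], for local measurements and an abstract class of nonlinearities. Its indistinguishable alternatives are one linear equation, split in two ways between diffusion and nonlinearity. Our twins are different nonlinear systems with pointwise kinetics, and the whole field $U$ is observed. Lower bounds for linear equations under measurement noise are given in [PR]. Long-time estimation for partially observed linear systems, including finitely many modes of an activator-inhibitor model, is studied in [GG]. For structural identifiability of deterministic reaction-diffusion systems and of finite-dimensional stochastic equations, see [BTFB] and [B+].

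Section 2 contains the model, the construction and the statistical bounds. Section 3 discusses their meaning and their limits. Technical proofs are collected in Appendix A.

## 2. Diffusivity Estimation in the Presence of Hidden Noise

### 2.1. The Model and Basic Properties

Let $d\le3$, let $\mathcal D=[0,L_1]\times\dots\times[0,L_d]$ carry periodic boundary conditions, and let $H=L^2(\mathcal D)$ with norm $|\cdot|$. Let $\Pi$ be the projection onto the constants and set $A=-\Delta+\Pi$. Unlike [PFABS], we keep the spatial mean as a noisy part of the state.

We fix a real orthonormal eigenbasis $(\Phi_k)_{k\ge0}$ of $A$. Here $\Phi_0$ is constant, $\lambda_0=1$, and $\lambda_1\le\lambda_2\le\dots$ are of order $k^{2/d}$. The projection onto $\Phi_0,\dots,\Phi_N$ is $P_N$. The projection onto the exponentials $e^{ij\cdot x}$ with $|j|\le n$ is $\pi_n$. We write $|u|_a=|A^{a/2}u|$ for the norm of $H^a$, and $\|\cdot\|$ and $\|\cdot\|_{\rm op}$ for the Hilbert–Schmidt and operator norms.

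Throughout, $T$ is fixed and

$$
B=\sigma A^{-\gamma},\qquad \sigma>0,\qquad \gamma>1+d/4 .
$$

The condition on $\gamma$ says that $B$ and $AB$ are both Hilbert–Schmidt. We consider

$$
\begin{aligned}
dU&=(D_U\Delta U+f(U)-V)\,dt+B\,dW^1, & U_0&=u^\circ,\\
dV&=(D_V\Delta V+g(U)V+bU)\,dt+\Gamma B\,dW^2, & V_0&=v^\circ+\Gamma^\circ B\zeta .
\end{aligned}\tag{1}
$$

The cylindrical Wiener processes $W^1,W^2$ and the spatial white noise $\zeta$ are independent. For $M\ge2$ and $\beta\in[0,1]$, let $\mathcal C_\beta(M)$ be the class of systems (1) that satisfy two conditions.

- $(R)$ $D_U,D_V\in[1/M,M]$. The functions $f$ and $g$ are polynomials of degree at most three and two, with $f'\le M$ and $g\le M$ on $\mathbb R$. Their coefficients and $b$ are bounded by $M$ in modulus. The functions $u^\circ,v^\circ$ are deterministic, with $H^{2\gamma+2}$-norms at most $M$.
- $(N_\beta)$ $\Gamma$ and $\Gamma^\circ$ are diagonal in $(\Phi_k)$, with $|\Gamma_k|\le M\lambda_k^{\beta}$ and $|\Gamma^\circ_k|\le M\lambda_k^{\beta-1/2}$.

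The last bound allows $V_0$ to be as rough as the noise can make $V_t$ at later times.

We call a system *quiet* if $\Gamma=\Gamma^\circ=0$ and $g=-\epsilon$ is constant. After rescaling $V$, the FitzHugh–Nagumo model of [PFABS] with a constant threshold $a$ is the quiet system with $f(u)=k_1u(u_0-u)(u-au_0)$.

Put $s^*=2\gamma+1-d/2>3$ and choose

$$
\max(3,s^*-\tfrac12)<s<s^*,\qquad s-2<r<s^*-2,\qquad \mathcal H=H^s\times H^r .
$$

Then $1<r<s$ and $s>2\gamma-1$. If $d=1$, then $s>2\gamma$. We will often use that for $a>d/2$ the space $H^a$ is an algebra and multiplies $H^{a'}$, $0\le a'\le a$.

**Proposition 1.** *For every initial value in $\mathcal H$, the equations (1) have a unique mild solution with paths in $C(0,T;\mathcal H)$. The Galerkin approximations in $\pi_nH\times\pi_nH$ converge to it in probability in that space.*

*For the initial values in (1), the following are bounded in probability, uniformly in $n$ and over $\mathcal C_\beta(M)$: the $C(0,T;\mathcal H)$-norms of the solution and its approximations, and the $\frac13$-Hölder norms in $H$ of their first components. All this remains true if the term $B\,dW^1$ is deleted.*

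The proof is in Appendix A.1. We also need a standard form of Girsanov's theorem.

**Lemma 2.** *Let $X'$ be adapted with paths in $C(0,T;\mathcal H)$. Suppose that it solves the equations (1) with $W=(W^1,W^2)$ replaced by $W+\int_0^\cdot h\,dt$, where $h$ is progressively measurable and $\int_0^T|h|^2dt<\infty$ a.s. Then the law of $X'$ is absolutely continuous with respect to the law of the solution with the same initial value. This also holds without the term $B\,dW^1$.*

*Proof.* Let $\tau_m\le T$ be the first time at which $\int_0^t|h|^2$ reaches $m$. The process $W+\int_0^{\cdot\wedge\tau_m}h\,dt$ is a cylindrical Wiener process under an equivalent probability measure. The solution it drives therefore avoids any given null set of the unperturbed law almost surely. By pathwise uniqueness this solution equals $X'$ on $\{\tau_m=T\}$. Let $m\to\infty$. ∎

### 2.2. Equivalent Laws: The Twin System

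Fix a quiet system with $D_U=\theta$, and let $\mathbb P$ be the law of its first component on $C(0,T;H)$. For $D>\theta$ put

$$
\kappa=D-\theta,\qquad \rho=\sqrt{D^2-\theta^2}.
$$

The *twin* with diffusivity $D$ is

$$
\begin{aligned}
dU&=\big(D\Delta U+\tfrac\theta Df(U)-V\big)\,dt+B\,dW^1,& U_0&=u^\circ,\\
dV&=\big(\theta\Delta V+f'(U)V+bU\big)\,dt+\rho AB\,dW^2,& V_0&=v^\circ+\sqrt\kappa\,A^{1/2}B\zeta .
\end{aligned}\tag{2}
$$

It belongs to $\mathcal C_1(M)$ for large $M$. Its hidden noise has the form used in [PFABS], with exponent $\gamma-1>d/4$. Let $\widetilde{\mathbb P}$ be the law of $U$ in (2).

**Theorem 3.** *Let $d\le3$ and $\gamma>1+d/4$. For every quiet system with $D_U=\theta$ and every $D>\theta$, the following is true.*

1. *The laws $\mathbb P$ and $\widetilde{\mathbb P}$ are equivalent.*
2. *For every $T_0\in(0,T)$, the two laws of $(U_t)_{T_0\le t\le T}$ remain equivalent if the twin is started from an arbitrary point of $\mathcal H$.*
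3. *If $d=1$, statements 1 and 2 also hold when the reaction terms in (2) are replaced by the original ones, $f(U)-V$ and $-\epsilon V+bU$.*

In particular, a sequence of estimators that converges in probability to $\theta$ in the quiet system also converges to $\theta$ in the twin, where the correct value is $D$.

The proof uses the fact that (2) is linear in $V$, so that $V$ is conditionally Gaussian given $U$. We use the following theorem [LS, Theorems 12.6 and 12.7]. Suppose that in a finite-dimensional system both drifts are affine in the hidden variable, with bounded non-anticipating functionals of the observation as coefficients. Suppose also that the noise coefficients are constant, the observation noise is nondegenerate, and the initial law is Gaussian. Then the conditional law of the hidden variable is Gaussian, and its mean and covariance solve the Kalman–Bucy equations.

Consider the Galerkin approximation of (2). All operators now act on $\pi_nH$, and we write

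$$
f_n=\pi_nf(U),\qquad c_t=\pi_nf'(U_t)\pi_n ,
$$

where $f'(U_t)$ acts by multiplication. Let $\tau_K\le T$ be the first time $t$ at which $|U_t|_s$, or the $\frac13$-Hölder seminorm of $U$ in $H$ on $[0,t]$, exceeds $K>|u^\circ|_s$. The quoted theorem applies when the coefficients are frozen at $\tau_K$. Letting $K\to\infty$, we obtain

$$
\begin{aligned}
dU&=\big(D\Delta U+\tfrac\theta Df_n-\widehat V\big)dt+B\,d\widehat W,\\
d\widehat V&=\big((\theta\Delta+c)\widehat V+bU\big)dt-\Sigma B^{-1}d\widehat W,\qquad \widehat V_0=\pi_nv^\circ,\\
\dot\Sigma&=(\theta\Delta+c)\Sigma+\Sigma(\theta\Delta+c)+\rho^2A^2B^2-\Sigma B^{-2}\Sigma,\qquad \Sigma_0=\kappa AB^2 .
\end{aligned}\tag{3}
$$

Here $\widehat W$ is a Wiener process in the filtration of $U$. The Riccati equation has a global solution $\Sigma\ge0$ for every continuous path $U$, and this solution is $C^1$ in time. Integration by parts therefore defines $\widehat V$ and $\widehat W$ as non-anticipating functionals of the path.

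The main estimate identifies the conditional covariance up to an error that Girsanov's theorem tolerates.

**Lemma 4.** *Let $Z=-\kappa\Delta+\frac\kappa DB^{-1}cB-B^{-1}\Sigma B^{-1}$. There is a constant $C_K$, independent of $n$ and of the path, such that*

$$
\sup_{t\le\tau_K}\|A^{-1/2}B^{-1}c_tB\|_{\rm op}\le C_K,\qquad
\int_0^{\tau_K}\|A^{-1/2}Z_t\|^2dt\le C_K .
$$

**Lemma 5.** *For $T_0>0$, the laws of the solution $(U_{T_0},V_{T_0})$ of (2), started from any two points of $\mathcal H$, are equivalent.*

These lemmas are proved in Appendices A.2 and A.3.

*Proof of Theorem 3.* Let $\mathbb P^n$ and $\widetilde{\mathbb P}^n$ be the laws of $U$ in the two Galerkin systems.

*Step 1: the discrepancy.* Define

$$
m=\widehat V-\kappa\Delta U+\tfrac\kappa Df_n .
$$

The first equation of (3) becomes

$$
dU=(\theta\Delta U+f_n-m)\,dt+B\,d\widehat W. \tag{4}
$$

Let $\sigma_n^2=\operatorname{tr}(B^2\pi_n)/|\mathcal D|$, which is bounded in $n$. Itô's formula gives $df_n=c\,dU+\frac12\sigma_n^2\pi_nf''(U)\,dt$. Hence the drift of $m$ is

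$$
(\theta\Delta+c)\big(m+\kappa\Delta U-\tfrac\kappa Df_n\big)+bU
+\big(-\kappa\Delta+\tfrac\kappa Dc\big)(\theta\Delta U+f_n-m)+\tfrac{\kappa\sigma_n^2}{2D}\pi_nf''(U).
$$

The terms in $\Delta^2U$ and in $cf_n$ cancel. The other terms with two derivatives of $U$ add up to

$$
\kappa\big(1+\tfrac\theta D\big)(c\Delta U-\Delta f_n)=-\tfrac{\rho^2}{D}\,\pi_n\big(f''(U)|\nabla U|^2\big).
$$

Thus $\mu=B^{-1}m$ satisfies

$$
d\mu=\Big(\big(D\Delta+\tfrac\theta DB^{-1}cB\big)\mu+B^{-1}q\Big)dt+Z\,d\widehat W, \tag{5}
$$

where

$$
q=bU+\pi_n\Big(f''(U)\big(\tfrac{\kappa\sigma_n^2}{2D}-\tfrac{\rho^2}{D}|\nabla U|^2\big)\Big).
$$

Since $H^{s-1}$ is an algebra and $s-1>2\gamma-2$, we have $|B^{-1}q|_{-2}\le C_K$ up to time $\tau_K$. Also $|\mu_0|$ is bounded in $n$, by $(R)$.

In the quiet system, the inhibitor is the functional

$$
V_t=e^{t(D_V\Delta-\epsilon)}\pi_nv^\circ+b\int_0^te^{(t-t')(D_V\Delta-\epsilon)}U_{t'}\,dt'
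$$

of $U$. We denote $B^{-1}$ times this functional by $v$, under both laws. Since $s+2>2\gamma$, we have $|v_t|\le C_K$ up to $\tau_K$.

The process $U$ has the same quadratic variation under both laws, so (4) and (5) hold under $\mathbb P^n$ as well. There, however,

$$
d\widehat W=dW^1+(\mu-v)\,dt .
$$

*Step 2: the discrepancy is square integrable.* Put $z=\|A^{-1/2}Z\|$ and apply Itô's formula to $|\mu|_{-1}^2$. Up to $\tau_K$, Lemma 4 gives

$$
\begin{aligned}
\langle A^{-1}\mu,\Delta\mu\rangle&\le-|\mu|^2+|\mu|_{-1}^2,&
\langle A^{-1}\mu,B^{-1}cB\mu\rangle&\le C_K|\mu|_{-1}|\mu|,\\
\langle A^{-1}\mu,B^{-1}q\rangle&\le C_K|\mu|,&
\langle A^{-1}\mu,Z(\mu-v)\rangle&\le z\,|\mu|_{-1}(|\mu|+C_K).
\end{aligned}
$$

The last term occurs only under $\mathbb P^n$. The Itô correction is $z^2$. Under either law, Young's inequality yields

$$
d|\mu|_{-1}^2+D|\mu|^2dt\le C_K(1+z^2)(1+|\mu|_{-1}^2)\,dt+d\mathcal M
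$$

with a local martingale $\mathcal M$.

Multiply $1+|\mu|_{-1}^2$ by $\exp(-C_K\int_0^t(1+z^2))$. By Lemma 4, this factor is bounded below by a positive deterministic constant up to $\tau_K$. After localizing $\mathcal M$, we find that $\mathbb E\int_0^{\tau_K}|\mu|^2dt$ is bounded uniformly in $n$.

By Proposition 1, the probability of $\{\tau_K<T\}$ tends to zero as $K\to\infty$, uniformly in $n$. Consequently, $\int_0^T|\mu-v|^2dt$ is bounded in probability under both $(\mathbb P^n)$ and $(\widetilde{\mathbb P}^n)$.

*Step 3: passage to the limit.* The two laws of $U$ have the same diffusion coefficient, and their drifts are non-anticipating functionals that are continuous in time along every continuous path. By Girsanov's theorem for processes of diffusion type [LS, Chapter 7], they are equivalent, and

$$
\log\frac{d\widetilde{\mathbb P}^n}{d\mathbb P^n}
=\int_0^T\langle v-\mu,d\widehat W\rangle+\frac12\int_0^T|v-\mu|^2dt .
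$$

By Step 2 this is bounded in probability under both sequences. So for every $\varepsilon>0$ there is $L$ such that

$$
\int\psi\,d\widetilde{\mathbb P}^n\le L\int\psi\,d\mathbb P^n+\varepsilon
$$

for all $n$ and all continuous $\psi:C(0,T;H)\to[0,1]$. By Proposition 1 the inequality passes to $\widetilde{\mathbb P}$ and $\mathbb P$. It extends to indicators of closed sets by monotone approximation, and to Borel sets by regularity. Hence $\widetilde{\mathbb P}\ll\mathbb P$. The converse follows in the same way, which proves statement 1.

Statement 2 follows from statement 1, Lemma 5 and the Markov property of (2).

For statement 3, the two drifts change by $\frac\kappa Df(U)$ and $-(f'(U)+\epsilon)V$. If $d=1$, then $s>2\gamma$ and $r>2\gamma-2$. These changes are therefore continuous processes in $H^{2\gamma}$ and $H^{2\gamma-2}$, the ranges of $B$ and $\rho AB$. Apply Lemma 2 in both directions. ∎

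### 2.3. Statistical Inference: Upper and Lower Bounds

Let $x_k=\langle B^{-1}U,\Phi_k\rangle$. The linear estimator of [PFABS, Section 4], with contrast parameter $\alpha=\gamma$, is

$$
\hat\theta_N=-\frac{1}{\mathcal I_N}\sum_{k=1}^N\lambda_k\int_0^Tx_k\,dx_k,\qquad
\mathcal I_N=\sum_{k=1}^N\lambda_k^2\int_0^Tx_k^2\,dt .
$$

It depends only on $P_NU$ and uses no information on the kinetics or on the hidden noise. We analyze it by splitting off a Gaussian part, as in [CG, PS].

Write $V=\overline V+\widetilde V$, where

$$
d\overline V=D_V\Delta\overline V\,dt+\Gamma B\,dW^2,\qquad \overline V_0=\Gamma^\circ B\zeta .
$$

Let $y_k$, $p_k$ and $w_k$ be the coefficients of $B^{-1}\overline V$, $B^{-1}(f(U)-\widetilde V)$ and $W^1$. Then

$$
dx_k=(-D_U\lambda_kx_k-y_k+p_k)\,dt+dw_k,\qquad
\mathbb E\int_0^Ty_k^2dt\lesssim\lambda_k^{2\beta-1}\qquad(k\ge1). \tag{6}
$$

For sequences of processes we write $(a,a')_N=\sum_{k=1}^N\int_0^Ta_ka_k'\,dt$, with norm $\|\cdot\|_N$, and $\lambda$ denotes multiplication by $\lambda_k$. All $O_P$ statements below are uniform over $\mathcal C_\beta(M)$.

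**Lemma 6.** $\|\lambda^{1/2}p\|_N^2=O_P(N)$.

The proof is in Appendix A.4.

**Theorem 7.** *Let $d\le3$, $\gamma>1+d/4$ and $\beta\in[0,1]$. Put $\delta_N=N^{-1/2-1/d}+N^{-2/d}$. Uniformly over $\mathcal C_\beta(M)$,*

$$
(\hat\theta_N-D_U)_+=O_P(\delta_N),\qquad
(\hat\theta_N-D_U)_-=O_P\big(\delta_N+N^{-4(1-\beta)/d}\big).
$$

*Proof.* By (6),

$$
\mathcal I_N(\hat\theta_N-D_U)=(\lambda x,y)_N-(\lambda x,p)_N-\sum_{k=1}^N\lambda_k\int_0^Tx_k\,dw_k. \tag{7}
$$

Split $x=x'+x''+\tilde x$ in the linear equation (6). Here $x'$ is the response to $w$, $x''$ is the response to $-y$, and $\tilde x$ is the response to $p$ and the initial value. Convolution with $\lambda_ke^{-D_U\lambda_kt}$ has norm at most $1/D_U$ on $L^2(0,T)$. Together with (6) and Lemma 6, this gives

$$
\|\lambda x''\|_N\lesssim\|y\|_N,\qquad
\|\lambda^{3/2}\tilde x\|_N^2+\|\lambda^{1/2}x\|_N^2+\|\lambda^{-1/2}y\|_N^2=O_P(N). \tag{8}
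$$

The variables $\lambda_k^2\int_0^T(x_k'+x_k'')^2dt$ are independent, and their means are of exact order $\lambda_k$. Each is the squared norm of a centered Gaussian vector, so its variance is at most twice its squared mean. Chebyshev's inequality and (8) now give

$$
\mathcal I_N=O_P(N\lambda_N),\qquad 1/\mathcal I_N=O_P\big((N\lambda_N)^{-1}\big).
$$

The martingale in (7) has bracket $\mathcal I_N$, so it is $O_P(\sqrt{N\lambda_N})$. By the Cauchy–Schwarz inequality, (8) and Lemma 6, both $(\lambda x,p)_N$ and $(\lambda\tilde x,y)_N$ are $O_P(N)$.

The processes $y$ and $w$ are independent. Given $y$,

$$
(\lambda x',y)_N=\sum_{k=1}^N\int_0^T\Big(\int_t^T\lambda_ke^{-D_U\lambda_k(t'-t)}y_k(t')\,dt'\Big)dw_k(t)
$$

is centered Gaussian with variance at most $D_U^{-2}\|y\|_N^2$. It is therefore $O_P(\sqrt{N\lambda_N})$. After division by $\mathcal I_N$, all the terms considered so far are $O_P(\delta_N)$.

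The remaining term has a sign. Since $\dot x_k''=-D_U\lambda_kx_k''-y_k$ and $x_k''(0)=0$,

$$
(\lambda x'',y)_N=-\tfrac12\sum_{k=1}^N\lambda_kx_k''(T)^2-D_U\|\lambda x''\|_N^2\le0 .
$$

Its modulus is at most $C\|y\|_N^2=O_P(N\lambda_N^{2\beta-1}+N)$. Division by $\mathcal I_N$ proves both claims. ∎

In the notation of [PFABS], the hidden forcing has excess regularity $\eta=2(1-\beta)$, for which the general argument there would suggest the rate $N^{-\eta/d}$. Independence of the two noises doubles this exponent. No estimator can improve it further.

**Theorem 8.** *Let $d\le3$, $\gamma>1+d/4$, $\beta\in[0,1]$ and $M\ge2$. There is $c_0>0$ such that for all large $N$,*

$$
\inf_{\vartheta_N}\ \sup_{\mathcal C_\beta(M)}\ P\Big(|\vartheta_N-D_U|\ge c_0\big(N^{-1/2-1/d}+N^{-4(1-\beta)/d}\big)\Big)\ge\frac14,
$$

*where the infimum is over all estimators based on $(P_NU_t)_{t\le T}$.*

*Proof.* We use systems with $f=g=b=0$, $u^\circ=v^\circ=0$ and $D_V=1$. The reference system has $D_U=1$ and $\Gamma=\Gamma^\circ=0$.

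First change $D_U$ to $1+h$, where $h=(TN\lambda_N)^{-1/2}$. The relative entropy of the two laws of $P_NU$ is at most $h^2T\sum_{k=1}^N\lambda_k/4\le1/4$. By Pinsker's inequality, every estimator errs by at least $h/2$ with probability at least $1/4$ in one of the two systems.

Next let $\rho=\lambda_N^{\beta-1}$, $D_U=D=\sqrt{1+\rho^2}$ and $\kappa=D-1$. For large $N$ we have $\rho^2/3\le\kappa\le\rho^2/2$. Set

$$
\Gamma_k=\rho\lambda_k,\qquad \Gamma_k^\circ=\sqrt{\kappa\lambda_k}\qquad(1\le k\le N),
$$

and let all other entries vanish. This system belongs to $\mathcal C_\beta(M)$, and its modes are independent.

For $1\le k\le N$, the conditional variance $S$ of $y_k$ given $x_k$ solves $\dot S=-2\lambda_kS+\rho^2\lambda_k^2-S^2$ with $S(0)=\kappa\lambda_k$. It is constant, because $\rho^2=2\kappa+\kappa^2$. The filter equations are

$$
dx_k=(-D\lambda_kx_k-\hat y_k)\,dt+d\hat w_k,\qquad
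d\hat y_k=-\lambda_k\hat y_k\,dt-\kappa\lambda_k\,d\hat w_k .
$$

Thus $\mu_k=\hat y_k+\kappa\lambda_kx_k$ solves $\dot\mu_k=-D\lambda_k\mu_k$ with $\mu_k(0)=0$, and so vanishes. This leaves $dx_k=-\lambda_kx_k\,dt+d\hat w_k$. The constant mode is a Brownian motion in both systems.

Hence $P_NU$ has exactly the reference law, and every estimator errs by at least $\kappa/2$ with probability at least $1/2$ in one of the two systems. The larger of the two bounds gives the claim. ∎

Theorems 7 and 8 match if $d\le2$ or $\beta\ge1/2$. The rate $N^{-1/2-1/d}$ of the quiet case survives exactly up to $\beta=5/8$ in $d=1$, and up to $\beta=1/2$ in $d=2$. At $\beta=1$, the data determine a half-line.

**Corollary 9.** *Let $d\le3$ and $\gamma>1+d/4$. Let $\mathbb P$ be the law of $U$ in a quiet system with $D_U=\theta$, and let $D>0$.*

1. *If $D\ge\theta$, some system in $\bigcup_M\mathcal C_1(M)$ has $D_U=D$ and a law of $U$ equivalent to $\mathbb P$.*
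2. *If $D<\theta$, every system in that class with $D_U=D$ has a law of $U$ singular to $\mathbb P$.*

*Proof.* The first statement follows from Theorem 3. For the second, apply Theorem 7. The probability of $\{\hat\theta_N>(D+\theta)/2\}$ tends to one under $\mathbb P$, and to zero in the other system. ∎

### 2.4. The Case of Noise in the Hidden Species Only

The twin (2) requires the amplitude of the hidden noise to be unknown. If noise enters only through the hidden species, identifiability can fail even when the noise is known. The deterministic linear counterpart is that the two diffusivities enter the leading coefficients of the equation for the observation only through their sum and product [BTFB].

**Proposition 10.** *Let $d\le3$, $\gamma>1+d/4$, $D_1,D_2>0$ and $\epsilon\in\mathbb R$, and let $f,b,u^\circ,v^\circ$ be as in $(R)$. Put*

$$
\Psi(U,V)=\big(U,\;V-(D_1-D_2)\Delta U-f(U)-\epsilon U\big).
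$$

*The laws of $U$ in the systems*

$$
\partial_tU=D_1\Delta U+f(U)-V,\qquad dV=(D_2\Delta V-\epsilon V+bU)\,dt+AB\,dW^2, \tag{9}
$$

$$
\partial_tU=D_2\Delta U-\epsilon U-V,\qquad dV=(D_1\Delta V+f'(U)V+bU)\,dt+AB\,dW^2, \tag{10}
$$

*started from $(u^\circ,v^\circ)$ and $\Psi(u^\circ,v^\circ)$ respectively, are equivalent. If $d=1$, one may replace (10) by the system (9) with $D_1$ and $D_2$ exchanged, started from $(u^\circ,v^\circ-(D_1-D_2)\Delta u^\circ)$.*

*Proof.* Proposition 1 holds for every admissible pair $(s,r)$, so $U$ is continuous in $H^{r+2}$ in all these systems. Hence $\Psi$ and $\Psi^{-1}$ take their solutions to paths in $C(0,T;\mathcal H)$.

If $(U,V)$ solves (9), direct substitution shows that $\Psi(U,V)$ solves (10) with the additional drift

$$
D_2f''(U)|\nabla U|^2+\epsilon\big(Uf'(U)-f(U)\big)
$$

in the second equation. This drift is continuous in $H^{s-1}\subset H^{2\gamma-2}$, the range of $AB$. Lemma 2 gives one absolute continuity, and the same argument with $\Psi^{-1}$ gives the other.

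For $d=1$, use the map $(U,V)\mapsto(U,V-(D_1-D_2)\Delta U)$ instead. The additional drift is then $-(D_1-D_2)\Delta(f(U)+\epsilon U)$, which lies in $H^{s-2}\subset H^{2\gamma-2}$. ∎

## 3. Discussion and Further Research

In [PFABS], the estimated diffusivity is interpreted as an effective quantity. In the class studied here this has a precise meaning. If the hidden noise is less than two derivatives rougher than the observed noise, the estimate converges to $D_U$. If it may be two derivatives rougher, the estimate is only an asymptotic lower bound. In the twin, it converges to the diffusivity of the species that was never observed. By Theorem 3, no test based on a single recording of $U$ can rule this out with certainty, however high the resolution.

Several cases are not covered.

- We assume $\gamma>1+d/4$, which is stronger than the condition $\gamma>d/4$ of [PFABS]. Their white noise simulations are also outside our setting.
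- We do not treat their nonlocal feedback, in which the threshold $a$ depends on $|U|$.
- In $d=2,3$ the twin has modified kinetics. We make no claim of equivalence there when the kinetics are known.
- The lower bound of Theorem 8 uses linear members of the class. For $d=3$ and $\beta<1/2$ it does not match Theorem 7.

Equivalent laws need not be equal. Long recordings or many independent cells may therefore separate a nonlinear system from its twin, and it would be useful to know how much data this requires.

## Appendix A. Additional Proofs

### A.1. Proof of Proposition 1

The stochastic convolutions have all moments in $C(0,T;H^s)$ and $C(0,T;H^r)$, uniformly over the class, because $s<s^*$ and $r<s^*-2$; see [DZ]. The reaction map

$$
(U,V)\mapsto(f(U)-V,\;g(U)V+bU)
$$

is Lipschitz on bounded sets from $\mathcal H$ to $H^r\times H^r$. The heat semigroup maps $H^r$ to $H^s$ with norm $O(t^{-(s-r)/2})$, which is integrable. The usual fixed point and singular Gronwall arguments give local existence and pathwise uniqueness. They also give global existence and convergence of the approximations, once these are known to be bounded in probability in $C(0,T;\mathcal H)$.

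For the Galerkin system put $\mathcal E=|U|^2+|\nabla U|^2+|V|^2$. Condition $(R)$ gives

$$
\langle U,f(U)\rangle\lesssim1+|U|^2,\qquad
\langle\nabla U,\nabla f(U)\rangle\le M|\nabla U|^2,\qquad
\langle V,g(U)V\rangle\le M|V|^2 .
$$

The coupling $\langle\Delta U,V\rangle$ is absorbed by $-D_U|\Delta U|^2$, at the cost of $C|V|^2$. The operators $A^{1/2}B$ and $\Gamma B$ are Hilbert–Schmidt. By Itô's formula, $e^{-Ct}(1+\mathcal E)$ is a nonnegative local supermartingale, so $\sup_t\mathcal E$ is bounded in probability.

Since $H^1\subset L^6$, the term $f(U)-V$ is bounded in $H$. The mild formulation then bounds $U$ in the algebra $H^{7/4}$. If in addition both components are bounded in $H^a$, $0\le a\le r$, then so are both reaction terms. Both components are then bounded in $H^{\min(a+1,r)}$. Finitely many steps reach $a=r$, and one more bounds $U$ in $H^s$.

Finally, the drift of $U$ is bounded in $H$, and $BW^1$ is $\frac13$-Hölder continuous in $H$. This gives the Hölder bound. ∎

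### A.2. Proof of Lemma 4

We work on $[0,\tau_K]$, and constants may depend on $K$. The function $\varphi_t=f'(U_t)$ is bounded in $H^s$ and $\frac13$-Hölder continuous in $H$.

In this proof we index matrices by the frequencies $j,k$ of the exponential basis. We write $\lambda_j$ for the eigenvalue of $A$ and put $\ell_j=\lambda_j^{1/2}$, which is of order $1+|j|$. Then $c_{jk}=\hat\varphi(j-k)$ and $\|c\|_{\rm op}\lesssim1$.

*The commutator.* Put $G=B^{-1}cB-c+\theta\Pi$. With $l=j-k$,

$$
|(B^{-1}cB-c)_{jk}|=|\hat\varphi(l)|\,\big|(\ell_j/\ell_k)^{2\gamma}-1\big|
\lesssim|\hat\varphi(l)|\Big(\frac{\ell_l}{\ell_k}+\frac{\ell_l^{2\gamma}}{\ell_k^{2\gamma}}\Big).
$$

Because $d\le3$, we have $\sum_k\ell_{k+l}^{-2}\ell_k^{-2}\le\sum_k\ell_k^{-4}<\infty$. Because $\ell_l\lesssim\ell_{k+l}\ell_k$ and $4\gamma-2>d$, we also have $\sum_k\ell_{k+l}^{-2}\ell_k^{-4\gamma}\lesssim\ell_l^{-2}$. Therefore

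$$
\|A^{-1/2}G\|^2\lesssim1+|\varphi|_{2\gamma-1}^2\lesssim1. \tag{11}
$$

This proves the first assertion of the lemma.

*The linear correction.* Let $Q$ solve

$$
\dot Q=-D(AQ+QA)+\kappa(cA+Ac),\qquad Q_0=0 .
$$

It is self-adjoint. Setting $\varphi_t=0$ for $t<0$ and $\omega=D(\lambda_j+\lambda_k)$, we have

$$
Q_{jk}(t)=\frac\kappa D\int_0^\infty\omega e^{-\omega h}\,\hat\varphi_{t-h}(j-k)\,dh .
$$

Thus $|Q_{jk}|\lesssim\ell_{j-k}^{-s}$. Since $s>d$, Schur's test gives $\|Q\|_{\rm op}\le\kappa\nu$ for a constant $\nu\ge1$.

Next use Jensen's inequality, the bound $\omega e^{-\omega h}\lesssim\lambda_j^{-3/5}h^{-8/5}$, and Parseval's identity in $k$. They give

$$
\int_0^{\tau_K}\big\|A^{-1/2}\big(Q-\tfrac\kappa Dc\big)\big\|^2dt
\lesssim\sum_j\lambda_j^{-8/5}\int_0^\infty h^{-8/5}\int_0^{\tau_K}|\varphi_{t-h}-\varphi_t|^2\,dt\,dh\lesssim1. \tag{12}
$$

Indeed, the sum converges for $d\le3$, and the innermost integral is $O(\min(h^{2/3},1))$.

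*The remainder.* The matrix $S=B^{-1}\Sigma B^{-1}\ge0$ solves

$$
\dot S=(-\theta A+c+G)S+S(-\theta A+c+G^*)+\rho^2A^2-S^2,\qquad S_0=\kappa A .
$$

Write $S=\kappa A+Q+R$. The terms in $A^2$ cancel, because $\rho^2=2\theta\kappa+\kappa^2$. We obtain $R_0=0$ and

$$
\dot R=-D(AR+RA)-R^2+Y+Y^*,\qquad
Y=\kappa GA+\big(c+G-\tfrac12Q\big)Q+(c+G-Q)R .
$$

Let $J=(A+\nu)^{-1/2}$ and $\mathcal E=\|JRJ\|^2$. Since $R$ is self-adjoint, $\|JR\|=\|RJ\|$, and

$$
\tfrac12\dot{\mathcal E}=-2D\|JR\|^2+2D\nu\,\mathcal E-\operatorname{tr}(JRJ\cdot JR^2J)+2\operatorname{tr}(J^2RJ^2Y).
$$

Positivity of $S$ controls the cubic term. It implies $R\ge-\kappa(A+\nu)$, that is, $JRJ\ge-\kappa I$. As $JR^2J\ge0$,

$$
-\operatorname{tr}(JRJ\cdot JR^2J)\le\kappa\|JR\|^2 .
$$

For the last term we use cyclicity of the trace, (11), and $\|J^2\|\lesssim1$, which again needs $d\le3$:

$$
\begin{aligned}
|\operatorname{tr}(J^2RJ^2G(\kappa A+Q))|&\le\|(\kappa A+Q)J^2\|_{\rm op}\,\|RJ\|\,\|JG\|\lesssim\|JR\|,\\
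|\operatorname{tr}(J^2RJ^2(c-\tfrac12Q)Q)|&\le\|JR\|\,\|J^2\|\,\|(c-\tfrac12Q)QJ\|_{\rm op}\lesssim\|JR\|,\\
|\operatorname{tr}(J^2RJ^2(c+G-Q)R)|&\le\|JRJ\|\,\|J(c+G-Q)\|_{\rm op}\,\|RJ\|\lesssim\sqrt{\mathcal E}\,\|JR\| .
\end{aligned}
$$

Since $2D-\kappa>D$, Young's inequality gives $\dot{\mathcal E}+D\|JR\|^2\le C(1+\mathcal E)$. By Gronwall's lemma,

$$
\int_0^{\tau_K}\|A^{-1/2}R\|^2dt\lesssim1. \tag{13}
$$

Finally,

$$
Z=\big(\tfrac\kappa Dc-Q\big)-R+\tfrac\kappa DG-\tfrac{\rho^2}{D}\Pi ,
$$

so (11), (12) and (13) prove the second assertion. ∎

### A.3. Proof of Lemma 5

We use a coupling by change of measure; see [W] for the method. Let $X=(U,V)$ solve (2) from $x\in\mathcal H$, and let $x'\in\mathcal H$. Denote the linear part of the drift by $L=(D\Delta,\theta\Delta)$ and the reaction map by $\mathcal F$. With $\chi(t)=1-t/T_0$, consider the pathwise equation

$$
\dot\xi=L\xi+\chi^{-1}\big(\mathcal F(X+\chi\xi)-\mathcal F(X)\big),\qquad \xi(0)=x'-x. \tag{14}
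$$

Its nonlinearity is a polynomial in $(\chi,X,\xi)$, so it is regular at $\chi=0$. As in Appendix A.1, there is a unique adapted local solution $\xi=(\xi_1,\xi_2)$ in $\mathcal H$. We show that it exists on $[0,T_0]$. Constants may depend on the path $X$.

Put $\psi_1=f'(U+\chi\xi_1)$ and $\psi_2=f''(U+\chi\xi_1/2)$. Then

$$
\begin{aligned}
\partial_t\nabla\xi_1&=D\Delta\nabla\xi_1+\tfrac\theta D\big(\psi_1\nabla\xi_1+\psi_2\xi_1\nabla U\big)-\nabla\xi_2,\\
\partial_t\xi_2&=\theta\Delta\xi_2+\psi_1\xi_2+\psi_2\xi_1V+b\xi_1 .
\end{aligned}
$$

By $(R)$, $f$ is affine or has a negative cubic coefficient. In the first case $\psi_2=0$. In the second, $\psi_1\le C-c_1\chi^2\xi_1^2$ with $c_1>0$, and $|\psi_2|\le C(1+\chi|\xi_1|)$. In both cases we have the pointwise bound

$$
\psi_1|w|^2+\psi_2\xi_1\,p\cdot w\le C\big(|w|^2+\xi_1^2|p|^2\big).
$$

Apply it to $(w,p)=(\nabla\xi_1,\nabla U)$ and to $(w,p)=(\xi_2,V)$. In both cases $p$ is bounded in $H^1\subset L^4$, so $\int\xi_1^2|p|^2\lesssim|\xi_1|_1^2$.

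Moreover, $\chi^{-1}\xi_1(f(U+\chi\xi_1)-f(U))\le M\xi_1^2$, and $\langle\Delta\xi_1,\xi_2\rangle$ is absorbed as before. Gronwall's lemma bounds $|\xi_1|^2+|\nabla\xi_1|^2+|\xi_2|^2$. The bootstrap of Appendix A.1 then bounds $\xi$ in $\mathcal H$, so $\xi$ exists on $[0,T_0]$.

The forcing of $\xi_2$ is bounded in $H^r$, and $\xi_2(0)\in H^r$. The energy estimate for the heat equation gives $\xi_2\in L^2(0,T_0;H^{r+1})$. The forcing of $\xi_1$ therefore lies in $L^2(0,T_0;H^{s-1})$, and so $\xi_1\in L^2(0,T_0;H^{s+1})$. In particular,

$$
\xi\in L^2(0,T_0;H^{2\gamma}\times H^{2\gamma-2}).
$$

By (14), $X'=X+\chi\xi$ solves (2) from $x'$ with the additional drift $-\xi/T_0$. Lemma 2 applies to this drift, and $X'_{T_0}=X_{T_0}$. Thus the transition law from $x$ is absolutely continuous with respect to the one from $x'$. Exchanging $x$ and $x'$ completes the proof. ∎

### A.4. Proof of Lemma 6

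By Proposition 1, it suffices to work on the event $\Omega_K=\{\sup_t(|U_t|_s+|V_t|_r)\le K\}$. Say that a process $Y$ has *order* $a$ if

$$
\mathbb E\Big[\mathbf 1_{\Omega_K}\int_0^T|(I-\pi_n)Y_t|^2dt\Big]\le C_K(1+n)^{-2a}\qquad\text{for all }n\ge0,
$$

uniformly over the class. We use three elementary facts.

- A process that is bounded in $H^a$ on $\Omega_K$ has order $a$. The heat evolutions of $u^\circ$ and $v^\circ$ have order $2\gamma+2>s^*$.
- Convolution in time with the heat semigroup raises the order by two.
- Summing variances shows that the stochastic convolution in the equation for $U$ has order $s^*$, and that $\overline V$ has order $s^*-2$.

The forcing $g(U)V+bU$ of $\widetilde V$ has order $r$, so $\widetilde V$ has order $r+2$. Hence $V$ has order $s^*-2$, and then $U$ has order $s^*$.

For products, frequencies of modulus at most $n/2$ cannot combine to give one above $n$. Therefore

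$$
|(I-\pi_n)(YY')|\le\big|\big((I-\pi_{n/2})Y\big)Y'\big|+|\pi_{n/2}Y|_{L^\infty}\,|(I-\pi_{n/2})Y'| .
$$

Take $Y=U$ and let $Y'$ be a power of $U$. Since $H^s\subset L^\infty$, induction shows that $f(U)$ has order $s^*$.

Now take $Y=g(U)$ and $Y'=V$. We have $|(I-\pi_{n/2})g(U)|_{L^\infty}\lesssim(1+n)^{d/2-s}$ and $s-d/2>s^*-2$. So $g(U)V$ has order $s^*-2$, and $\widetilde V$ has order $s^*$.

Thus $f(U)-\widetilde V$ has order $s^*$. Summing over dyadic frequencies $n\lesssim\lambda_N^{1/2}$ gives

$$
\mathbb E\big[\mathbf 1_{\Omega_K}\|\lambda^{1/2}p\|_N^2\big]\lesssim\sum_nn^{2+4\gamma-2s^*}=\sum_nn^d\lesssim N. \qquad∎
$$
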